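\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks
\begin{document}

\title{The Price of Replacing a Feature in Non-stationary Bandits with Costly Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that pays for features must learn which ones to buy and how to act on them. In a changing environment, the second answer may expire far more often than the first, and some features may remain useful far longer than others. Existing regret bounds nevertheless charge a complete feature selection for every change. We determine what each kind of change costs. Suppose that the optimal policy uses at most $k$ of $D$ features and changes $\Lambda_0$ times, and that the $j$-th most volatile position in its list of features changes $\Lambda_j$ times. For fixed $k$, a fixed number of states per feature, $A$ actions, and a long horizon $T$, the minimax dynamic regret is
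$\tilde\Theta\big(\sqrt{AT\sum_{j=0}^{k}(\Lambda_j+1)D^j}\big)$.
One algorithm attains this rate without knowing any $\Lambda_j$. More generally, given any hierarchy of observation sets of bounded depth, it pays at each change only for the smallest cluster that contains the old and the new optimal set. The proof rests on a way of combining learners in which the number of learners and the number of changes add up instead of multiplying.
\end{abstract}

\section{Introduction}

In many sequential decision problems, side information has to be bought. A physician orders tests before choosing a treatment, and an advertiser purchases user attributes before choosing an advertisement. A policy then has two parts: an \emph{observation set}, which lists the features to buy, and an \emph{action rule}, which maps their states to an action.

These parts age at different speeds. A test may stay informative while the best response to its result is revised many times. Within a panel of tests, one may be replaced every season and another once in a decade.

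Ghoorchian, Kortukov, and Maghsudi \cite{GKM} introduced the non-stationary costly contextual (NCC) bandit problem to model such applications. With $\Upsilon_T$ change points, the leading term of their regret bound is $\tilde O(T^{2/3}\Upsilon_T^{1/3}\sqrt{A\Psi_{tot}})$, where $\Psi_{tot}$ counts the partial states of all observation sets. General reductions improve the dependence on time to $\sqrt{\Upsilon_TT}$ \cite{WL}, but they still multiply the number of changes by the complexity of the whole stationary problem. The experiment in \cite{GKM} suggests that this is wasteful. Its reward changes are cyclic shifts of the labels, which alter the best action rule and leave the value of every observation set untouched. This leads to our question: \emph{how much of the feature selection must be paid for again after a change?}

In this paper, we answer this question with an algorithm, NCC-Duel, and a lower bound.
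\begin{itemize}
\item A change of the action rule costs only as much as the partial states of the optimal set. With binary features and a fixed but unknown optimal set of unknown size $k$, the regret is $\tilde O(\sqrt{AT(3^D+2^k\Upsilon_T)})$.
\item Replacing a feature has no single price. It costs $D$ in the most volatile position of the optimal set, $D^2$ in the next one, and so on. These prices are optimal for fixed $k$.
\item Both upper bounds follow from one theorem about hierarchies of observation sets. It needs no knowledge of the changes, no gap condition, and no minimum time between changes.
\end{itemize}

The main difficulty is that the optimal set need never be identifiable. Other sets may tie with it for long periods, and a learner that uses the right features also performs badly just after the action rule has changed. Therefore, neither success nor failure reveals whether a set is worth keeping.

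\subsection{Related Works}

Online learning with costly features is studied in \cite{Zol} with full feedback and in \cite{Atan} with bandit feedback and stationary rewards. References \cite{Bou,Odeh} consider budgets on the observations. The closest work to ours is \cite{GKM}, whose model and benchmark we adopt. To our knowledge, no earlier bound for this model distinguishes between kinds of changes.

For non-stationary bandits, square-root dependence on the number of changes goes back to \cite{ACFS}. It is achieved without knowing that number in \cite{AGO,CLLW,WL}, and with only the switches of the best arm counted in \cite{SK,AGL}; see \cite{Zhang} for recent work on the adversarial problem. Corralling \cite{ALNS} selects among several learners at a price that multiplies their regret. In all these results, every counted change is charged for the entire set of candidates.

Long-term memory \cite{BW,ZLDW} and bandits with few optimal arms \cite{Azizi} exploit the return of the same optimal arms. The bounds in \cite{Azizi} either contain a term linear in the length of a task or assume that optimal arms can be identified. In our problem, a single observation set carries exponentially many policies, and no optimal policy has to return. The recent preprint \cite{LTR} treats non-stationary bandits whose arms are grouped in classes. We have seen only part of it and claim no priority for the special case of one level of clusters without contexts.

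Our method uses several known ideas. Launching fresh learners at random on dyadic intervals comes from \cite{AGO,CLLW,WL}. Move-to-front lists and weights based on recency rank come from \cite{ST,Elias}. Drawing two contestants from one exponential-weights distribution appears in dueling bandits \cite{GUC}. What we add is a duel decided by \emph{survival time}. It controls the number of restarts, which in turn controls the cost of the list, and the resulting guarantee can be applied recursively.

Section \ref{sec:model} defines the problem. Section \ref{sec:alg} presents NCC-Duel, and Section \ref{sec:theory} states its guarantees and the lower bound. Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

Let $\mathcal A$ be a set of $A\ge2$ actions, $\mathcal D=\{1,\dots,D\}$ a set of features, and $T\ge2$ the horizon. Feature $i$ has a finite set of states $\mathcal X_i$. For $\I\subseteq\mathcal D$, let $\Psi^+(\I)=\prod_{i\in\I}\mathcal X_i$ be its set of \emph{partial states}. We write $K(\I)=|\Psi^+(\I)|$ and $\Psi_{tot}=\sum_{\I\subseteq\mathcal D}K(\I)$.

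At time $t$, the environment draws a state vector $\phi_t$, costs $c_t\in[0,1]^D$, and rewards $r_t\in[0,1]^{\mathcal A}$. These triples are independent over time. Their laws are unknown and fixed in advance. The agent chooses a \emph{policy} $\pi_t=(\I,h)$, where $h:\Psi^+(\I)\to\mathcal A$. It sees the restriction $\psi_t$ of $\phi_t$ to $\I$, takes the action $h(\psi_t)$, and observes its reward and the costs of the features in $\I$. The \emph{gain} is $r_t(h(\psi_t))-\sum_{i\in\I}c_t[i]$. Let $\rho_t^\pi$ be the expected gain of $\pi$, and let $\rho_t^*=\max_\pi\rho_t^\pi$. The expected regret is
\begin{equation}
\mathcal R_T=\E\sum_{t=1}^T\big(\rho_t^*-\rho_t^{\pi_t}\big).
\end{equation}
The NCC problem of \cite{GKM} is the case in which the law of $\phi_t$ is fixed and the mean rewards and costs have $\Upsilon_T$ change points. Our upper bounds allow all laws to vary in every round. Our lower bound uses NCC instances only.

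A \emph{hierarchy} is a finite rooted tree in which each leaf $u$ is labeled by an observation set $\I(u)$. A set may label several leaves. The \emph{weight} of a node $v$ is
\begin{equation}
W(v)=\sum_{u\text{ a leaf below }v}K(\I(u)),
\end{equation}
where a leaf counts as being below itself. Let $W$ be the weight of the root, $H$ the depth, and $m$ the largest size of a label.

An \emph{optimal path} is a sequence $(u_t,h_t)_{t\le T}$ such that the policy $(\I(u_t),h_t)$ is optimal at time $t$. With $u\vee u'$ denoting the lowest common ancestor, its \emph{price} is
\begin{equation}
\Gamma_T=\sum_{t=2}^T\gamma_t,\qquad
\gamma_t=\begin{cases}0,&(u_t,h_t)=(u_{t-1},h_{t-1}),\\ W(u_{t-1}\vee u_t),&\text{otherwise.}\end{cases}
\end{equation}
Thus, a change of the action rule alone has price $K(\I(u_t))$, and a change of the environment that preserves the optimal policy is free.

We use two hierarchies. In the \emph{flat hierarchy}, the root has one leaf for each subset of $\mathcal D$, so that $W=\Psi_{tot}$. In the \emph{positional hierarchy} of order $k$, the leaves are the words of length $k$ over $\mathcal D\cup\{\text{blank}\}$. A word is labeled by the set of features in it, and a node at height $j$ collects the words that agree in positions $j+1,\dots,k$.

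An environment has \emph{profile} $(\Lambda_0,\dots,\Lambda_k)$ if it has an optimal path in the positional hierarchy along which $(u_t,h_t)$ changes at most $\Lambda_0$ times and the $j$-th letter of $u_t$ changes at most $\Lambda_j$ times, for each $j\ge1$. Since positions can be permuted, we always take $\Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_k$.

\section{Decision-Making Strategy}\label{sec:alg}

NCC-Duel receives a hierarchy and the horizon. If $AW>T$, it buys nothing and acts arbitrarily, so we assume $AW\le T$. Put
\begin{equation}
G=1+\lceil\log_2T\rceil,\qquad \beta=16G^2.
\end{equation}
We rescale each gain to $y_t=(m+\text{gain})/(m+1)\in[0,1]$. The regret of every subroutine is measured in these units.

A \emph{learner} $\B$ is a family of online procedures $\B(b)$, indexed by a horizon $b\le T$. It always holds a pending policy, and it updates only when it is given the feedback of a round in which that policy was played. A time interval is \emph{$C$-calm} for $\B$ if, for every $b$ and every fixed increasing sequence of at most $b$ rounds in the interval, a fresh copy of $\B(b)$ run on these rounds has expected regret at most $\sqrt{Cb}$ on them. Calmness is preserved by passing to a subinterval and by increasing $C$.

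The basic step is a \emph{tenure}, described in \textbf{Algorithm \ref{alg:tenure}}. An incumbent learner stays in office until a randomly launched challenger clearly outperforms it or its time runs out. A tenure may own only some of the rounds that pass while it runs.

\begin{algorithm}[t]
\caption{Tenure$(i,q,b)$}\label{alg:tenure}
\textbf{Input:} Learners $\B_1,\dots,\B_n$, a constant $C$, an index $i$, a distribution $q$ on the indices, and a power of two $b$.
\begin{algorithmic}[1]
\STATE Start the \emph{incumbent} $\B_i(b)$. For $g=0,\dots,\log_2b$, \emph{lane} $g$ cuts $\{1,\dots,b\}$ into consecutive \emph{slots} of length $2^g$.
\FOR{$t=1,\dots,b$}
\STATE For each slot $J$ that begins at $t$, with probability $\theta_J=\sqrt{|J|/b}$, draw $i_J\sim q$ and launch the \emph{challenger} $\B_{i_J}(|J|)$ for this slot, with score $Z_J=0$.
\STATE Draw a \emph{role} uniformly among the incumbent and the lanes. If it is a lane with a running challenger, propose that challenger's pending policy. Otherwise, propose the incumbent's.
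\IF{the tenure owns round $t$}
\STATE Play the proposal and observe $y_t$.
\STATE If the role is the incumbent, give it the feedback and subtract $y_t$ from the score of every running challenger.
\STATE If the role is a lane with a running challenger, give that challenger the feedback and add $y_t$ to its score.
\ENDIF
\STATE Stop every challenger with $Z_J<-3\sqrt{C|J|}$.
\STATE If a slot $J$ ends at $t$ with its challenger running and $Z_J\ge(\beta+1)\sqrt{C|J|}$, raise an \emph{alarm} and end. The \emph{winner} is $i_J$ for the shortest such $J$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Combine$(\B_1,\dots,\B_n;C)$ with horizon $B$}\label{alg:combine}
\begin{algorithmic}[1]
\STATE If $B<n$, run $\B_1(B)$ throughout. Otherwise, let $b$ be the largest power of two with $b\le B/n$.
\STATE \textbf{Initialize:} $p$ is uniform on $\{1,\dots,n\}$, and the list is $(1,\dots,n)$.
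\FOR{each \emph{duel}, while rounds remain}
\STATE Let $q(j)$ be proportional to $1/\mathrm{pos}(j)$, where $\mathrm{pos}(j)$ is the position of $j$ in the list.
\STATE Draw $i,i'\sim p$ independently. Start Tenure$(i,q,b)$ and Tenure$(i',q,b)$ together. A fair coin decides which of them owns each round.
\STATE Continue until the first tenure ends. If the second ends earlier, play the first tenure's proposals in the second's rounds and discard the feedback.
\STATE Set $\ell=1$ if the second tenure has ended by now, and $\ell=0$ otherwise.
\STATE Multiply $p(i')$ by $\exp\big(-\ell/(4np(i'))\big)$ and normalize $p$.
\STATE If the first tenure has a winner, move the winner to the front of the list.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Algorithm \ref{alg:combine}} merges $n$ learners into one. It chooses incumbents from a distribution $p$ that favors long survival, and challengers from a distribution $q$ that favors recent winners. Its guarantee, Lemma \ref{lem:combine}, involves a factor $\kappa_1=c_1G^{10}$, where $c_1\ge1$ is an absolute constant.

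We now attach a learner $\B_v$ to each node $v$. Let $\kappa=6G\kappa_1^2$ and $C_j=40AG\kappa^j$.

At a leaf with label $\I$, the learner $\B_v(b)$ always buys $\I$. It runs one copy of EXP3 \cite{ACFS} per partial state, with importance-weighted estimates of the loss $1-y_t$, no forced exploration, and learning rate $\sqrt{2K(\I)\ln A/(Ab)}$.

At a node $v$ of height $j\ge1$, group the children $u$ according to the integer $g$ for which $2^{g-1}<W(u)\le2^g$. Pad each nonempty group with duplicates until it has $n_g=\lceil4W(v)/2^g\rceil$ members, and combine their learners with $C=C_{j-1}2^g$. This gives at most $G$ learners. Combine these with $C=6\kappa_1C_{j-1}W(v)$ to obtain $\B_v$.

Finally, NCC-Duel runs successive tenures that own all their rounds, with $n=1$, $\B_1=\B_{\rm root}$, and $C=C_HW$. It starts with $b=1$, doubles $b$ after a tenure without an alarm, and resets $b$ to $1$ after an alarm.

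\section{Theoretical Analysis}\label{sec:theory}

We first state the guarantee for a general hierarchy. The algorithm does not know the optimal path, so the bound holds for the cheapest one.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every hierarchy, every environment, and every optimal path, NCC-Duel satisfies
\begin{equation}
\mathcal R_T\le(m+1)(cG)^{11H+4}\sqrt{AT(W+\Gamma_T)}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:thm1}.
\end{proof}

For the flat hierarchy, $H=1$. Moreover, $m=D\le\log_2T$ whenever $A\Psi_{tot}\le T$, and otherwise the regret is at most $T$. This gives the following result, in which $\tilde O$ hides a fixed power of $\log T$.

\begin{corollary}\label{cor:flat}
Suppose that a sequence of optimal policies $(\I_t^*,h_t^*)$ changes $S$ times, and that $\Lambda$ of these changes alter the observation set. Let $K^*=\max_tK(\I_t^*)$. With the flat hierarchy,
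\begin{equation}
\mathcal R_T=\tilde O\Big(\sqrt{AK^*ST}+\sqrt{A\Psi_{tot}(\Lambda+1)T}\Big).
\end{equation}
In the NCC problem, one can take $\Lambda\le S\le\Upsilon_T$.
\end{corollary}

The first term is the usual rate for an agent that is told the optimal set. The second is the price of feature selection, and it does not depend on how often the action rule changes. In particular, if the optimal set is fixed, up to $\Psi_{tot}/K^*$ changes leave the order of the bound as it is in a stationary environment.

The next theorem shows that a move inside a cluster must be charged for the whole cluster.

\begin{theorem}\label{thm:lower}
Let $1\le k\le D$ and $A\ge4$. Let $\mathcal Q$ be any family of $n$ observation sets of size $k$, and let $S\ge1$ and $T\ge4^kAn^3S$. For every agent, there is an NCC instance with six states per feature, constant costs, and at most $S-1$ change points, whose optimal observation set is always unique and belongs to $\mathcal Q$, such that
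\begin{equation}
\mathcal R_T\ge\tfrac1{320}\sqrt{AnST}.
\end{equation}
This holds even if the agent knows $\mathcal Q$ and the change points and may buy any number of features.
\end{theorem}
\begin{proof}
See Appendix \ref{app:thm2}.
\end{proof}

Together, the two theorems determine the price of replacing a feature.

\begin{theorem}\label{thm:profile}
Fix $k\ge1$ and $X\ge6$. Consider the environments with $D\ge k$ features, at most $X$ states per feature, $A\ge4$ actions, and profile $(\Lambda_0,\dots,\Lambda_k)$. If $T\ge4^kAD^{3k}(\Lambda_0+1)$, their minimax regret is
\begin{equation}\label{eq:profile}
\tilde\Theta\Bigg(\sqrt{AT\sum_{j=0}^k(\Lambda_j+1)D^j}\Bigg).
\end{equation}
The notation hides constants depending on $k$ and $X$ and, in the upper bound only, a factor $(\log T)^{O(k)}$. NCC-Duel with the positional hierarchy attains the upper bound for every $T$ and for all profiles simultaneously.
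\end{theorem}
\begin{proof}
See Appendix \ref{app:thm3}.
\end{proof}

\textbf{Comparison with product bounds:} By Theorem \ref{thm:lower} with $S=1$, any guarantee of the form $\sqrt{C(\Lambda_0+1)T}$ for these environments has $C=\Omega(AD^k)$. Hence, no choice of stationary learner in a reduction such as \cite{WL} turns its bound into (\ref{eq:profile}). For example, take $k=3$ and the profile $(D^3,D^2,D,1)$. A product bound is at least of order $\sqrt{AD^6T}$. Charging a full selection only when the set changes gives $\sqrt{AD^5T}$. Theorem \ref{thm:profile} gives $\tilde O(\sqrt{AD^3T})$, which is the minimax rate with no changes at all.

\textbf{One feature at a time:} One might expect that replacing a single feature always costs $D$, the number of possible substitutes. This is false for $k\ge2$. In the proof of Theorem \ref{thm:lower}, let $\mathcal Q$ contain all sets of size $k$, and insert $k-1$ rounds with $\varepsilon=0$ between consecutive segments. All sets of size $k$ are optimal in these rounds, so there is an optimal path that replaces at most one feature per step. It makes at most $kS$ replacements, yet the regret is $\Omega(\sqrt{AD^kST})$. A replacement is cheap when the other positions are stable over a longer time scale.

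\section{Conclusion}\label{sec:conc}

We asked how much of the feature selection has to be repeated when the environment changes. Up to logarithmic factors, it suffices to pay for the smallest cluster of observation sets in which the optimum moves. For optimal sets of bounded size, this yields the minimax regret in terms of the volatility of each position.

The contribution is theoretical: we report no experiments, and the logarithmic factors are large. We have not determined the best dependence on $k$, on the number of states, or on the depth of the hierarchy. In particular, we do not claim that the coefficient $\Psi_{tot}$ in Corollary \ref{cor:flat} is optimal. The minimax rate for horizons shorter than those in Theorem \ref{thm:profile} also remains open.

\section{Appendix}

\subsection{Notations}

Let $v_t^*=(m+\rho_t^*)/(m+1)$, and let $\delta_t=(\rho_t^*-\rho_t^{\pi_t})/(m+1)\in[0,1]$ be the rescaled regret of the policy played at time $t$. Then
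\begin{equation}\label{eq:mean}
\E[y_t+\delta_t\mid\text{past},\pi_t]=v_t^*,
\end{equation}
and the right side is deterministic. Since $\delta_t\ge0$, stopping a learner early, by any rule, cannot increase its regret.

When a subroutine runs on a fixed sequence of rounds, we number these rounds $1,2,\dots$. A block of consecutive numbers is called calm if its rounds lie in a calm interval. If the sequence ends during a tenure, the tenure ends there as well. When a subroutine starts at a random time, we condition on the history before that time. This does not affect the laws of later rounds.

\subsection{Auxiliary Results}

\begin{lemma}[Hoeffding--Azuma inequality, maximal form \cite{Hoeffding,Azuma}]\label{lem:azuma}
If $M_0=0,M_1,\dots,M_s$ is a martingale with increments in $[-2,2]$, then $\PP[\max_{t\le s}|M_t|\ge x]\le2e^{-x^2/(8s)}$ for all $x>0$.
\end{lemma}

\begin{lemma}[{\cite[proof of Theorem 3.1]{BCB}}]\label{lem:hedge}
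Let $\hat\ell_1,\dots,\hat\ell_N\in[0,\infty)^n$ and $\eta>0$. Let $p_e(i)$ be proportional to $\exp(-\eta\sum_{e'<e}\hat\ell_{e'}(i))$. Then, for every $i^*$,
\begin{equation}
\sum_{e=1}^N\big(\langle p_e,\hat\ell_e\rangle-\hat\ell_e(i^*)\big)\le\frac{\ln n}{\eta}+\frac\eta2\sum_{e=1}^N\sum_{i=1}^np_e(i)\hat\ell_e(i)^2.
\end{equation}
\end{lemma}

We apply Lemma \ref{lem:hedge} to estimates $\hat\ell_e(i)=\ell_e\ind\{i_e=i\}/p_e(i)$, where $i_e\sim p_e$ and $\ell_e\in[0,1]$. For these, the inner sum on the right has conditional expectation at most $n$.

\subsection{Main Results}

The first lemma says that a suitable incumbent is rarely removed. It also says that a tenure has large expected regret only to the extent that a suitable challenger is likely to win it.

\begin{lemma}\label{lem:tenure}
Let $C\ge40G$ and $b\le T$. Run Tenure$(i,q,b)$ on a fixed sequence of at most $b$ rounds, of which it owns a fixed subset. Let $\tau$ be its duration and $\omega$ its winner, if there is one.
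\begin{enumerate}
\item[(a)] If an initial block of the sequence is $C$-calm for $\B_i$, the probability of an alarm inside that block is at most $1/(8G)$.
\item[(b)] Suppose that the sequence is partitioned into blocks that are $C$-calm for $\B_{i^*}$, and that $q(i^*)\ge T^{-2}$. Let $\nu$ be the number of blocks that meet $\{1,\dots,\tau\}$. For every $i$, the expected regret in the rounds played by the tenure is at most
\begin{equation}\label{eq:tenure}
O(G^3)\sqrt C\;\E\bigg[\sqrt{\nu\tau}+\sqrt b\,\Big(1+\frac{\ind\{\omega=i^*\}}{q(i^*)}\Big)\bigg].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For the analysis, let the procedure continue after alarms until the sequence ends. For a set of rounds $J$, let $R(J)$ be the sum of $\delta_t$ over the owned rounds of $J$ whose role is the incumbent. For a slot $J$, let $R'(J)$ be the sum of $\delta_t$ over the rounds played by its challenger.

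Let $\mathcal G$ be the $\sigma$-algebra generated by all roles and by the entire run of the incumbent. The incumbent uses no feedback from the lanes, and distinct challengers use disjoint rounds and independent randomness. Therefore, given $\mathcal G$, the launches, indices, runs, and alarms of distinct slots are independent. The launches and indices are also independent of $\mathcal G$.

\emph{Scores.} Fix a lane. In an owned round, put $\xi_t=1$ if the role is this lane and $\xi_t=-1$ if it is the incumbent. In all other cases, put $\xi_t=0$. The two roles are equally likely, so by (\ref{eq:mean}) the variables $\xi_t(y_t+\delta_t)\in[-2,2]$ are martingale differences. Let $M_J$ be their running sum over the rounds in which the challenger of a slot $J$ of this lane is running. At every moment of its run,
\begin{equation}\label{eq:score}
Z_J=R(J)-R'(J)+M_J,
\end{equation}
where all terms are summed up to that moment. Let $\mathcal E$ be the event that $|M_J|\le\sqrt{C|J|}$ at all moments, for all slots. There are fewer than $2T$ slots and $G\ge1+\ln T$. Hence, by Lemma \ref{lem:azuma},
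\begin{equation}
\PP[\bar{\mathcal E}]\le4Te^{-5G}\le T^{-4}/16.
\end{equation}

\emph{Part (a).} On $\mathcal E$, an alarm at $J$ requires a launch and, by (\ref{eq:score}), $R(J)\ge\beta\sqrt{C|J|}$. The incumbent's expected regret on the calm block is at most $\sqrt{Cb}$, and each round belongs to at most $G$ slots. Summing over the slots inside the block and using Markov's inequality, the probability of an alarm there is at most
\begin{equation}
\PP[\bar{\mathcal E}]+\sum_J\theta_J\frac{\E R(J)}{\beta\sqrt{C|J|}}
=\PP[\bar{\mathcal E}]+\frac{\sum_J\E R(J)}{\beta\sqrt{Cb}}
\le\frac{1}{16T^4}+\frac G\beta\le\frac1{8G}.
\end{equation}

\emph{Part (b), the lanes.} Write $R=R(\{1,\dots,\tau\})$. The regret in the rounds of one lane equals $R+\sum_{t\le\tau}\xi_t\delta_t$. By optional stopping, its expectation is $\E R-\E\sum_{t\le\tau}\xi_ty_t$. While the lane has no running challenger, both roles play the same policy, so $\xi_ty_t$ has conditional mean zero. The remaining terms add up to the scores of the lane's challengers when they stop or the tenure ends. Each such score is at least $-3\sqrt{C|J|}-1\ge-4\sqrt{C|J|}$. A lane has $b/|J|$ slots, each launched with probability $\sqrt{|J|/b}$. Thus, the expected regret of the tenure is at most
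\begin{equation}\label{eq:lanes}
(G+1)\E R+4G\sqrt{Cb}.
\end{equation}

\emph{Part (b), the incumbent.} Call a slot \emph{heavy} if it lies inside one calm block and $R(J)\ge(\beta+4)\sqrt{C|J|}$. This property is $\mathcal G$-measurable, and no slot of length one has it.

The calm blocks cut $\{1,\dots,\tau\}$ into $\nu$ pieces. Partition each piece into maximal slots. A piece of length $s$ uses at most two slots of each length, so the square roots of their lengths sum to at most $7\sqrt s$. Now split every heavy slot into its two halves, and repeat until no part is heavy. Each final part is an original slot or a half of a heavy slot. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:heavy}
R\le(\beta+4)\sqrt C\Big(7\sqrt{\nu\tau}+\sqrt2\sum_{J\subseteq\{1,\dots,\tau\}\text{ heavy}}\sqrt{|J|}\Big).
\end{equation}

Order the slots by their last round, and then by length. Call $J$ \emph{reached} if no earlier slot raises an alarm. A slot inside $\{1,\dots,\tau\}$ that is not reached ends at $\tau$. There is at most one such slot of each length, so together they contribute at most $4\sqrt b$ to the sum in (\ref{eq:heavy}).

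Let $F_J$ be the event that $J$ is launched with $i_J=i^*$ and that $R'(J)\le2\sqrt{C|J|}$. If $J$ is heavy, then calmness and Markov's inequality give $\PP[F_J\mid\mathcal G]\ge\theta_Jq(i^*)/2$. Given $\mathcal G$, the event $F_J$ is independent of whether $J$ is reached.

Suppose that $J$ is heavy and that $F_J$ and $\mathcal E$ occur. By (\ref{eq:score}), the score never falls below $-3\sqrt{C|J|}$ and finishes at $(\beta+1)\sqrt{C|J|}$ or more. Hence $J$ raises an alarm. Consequently, on $\mathcal E$, at most one heavy reached slot satisfies $F_J$, and if one does, then $\omega=i^*$. It follows that
\begin{equation}
\frac{q(i^*)}2\,\E\sum_{J\text{ heavy, reached}}\theta_J
\le\E\sum_{J\text{ heavy, reached}}\ind\{F_J\}
\le\PP[\omega=i^*]+2T\,\PP[\bar{\mathcal E}].
\end{equation}
Since $\sqrt{|J|}=\theta_J\sqrt b$ and $q(i^*)\ge T^{-2}$, the sum in (\ref{eq:heavy}) has expectation at most $\sqrt b\,(5+2\PP[\omega=i^*]/q(i^*))$. Substituting into (\ref{eq:heavy}) and (\ref{eq:lanes}) proves (\ref{eq:tenure}).
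\end{proof}

The next lemma is the central step. It handles $n$ learners and $n$ calm intervals at the price of a factor $n$, rather than $n^2$, in the constant.

\begin{lemma}\label{lem:combine}
There is an absolute constant $c_1\ge1$ for which the following holds with $\kappa_1=c_1G^{10}$. Let $C\ge40G$. If an interval can be partitioned into at most $n$ intervals that are $C$-calm for the same learner $\B_{i^*}$, then it is $(\kappa_1nC)$-calm for Combine$(\B_1,\dots,\B_n;C)$.
\end{lemma}

\begin{proof}
Fix a sequence of at most $B\le T$ rounds in the interval. It splits into at most $n$ calm blocks. If $B<n$, the regret is at most $B\le\sqrt{nCB}$. Otherwise, $n\le T$ and $B/(2n)<b\le B/n$. Let $N\le B$ be the number of duels. In duel $e$, let $\tau_e$ and $\tau_e'$ be the durations of the two tenures. To define $\tau'_e$, imagine that the second tenure is allowed to finish. Then $\ell_e=\ind\{\tau_e'\le\tau_e\}$.

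\emph{The number of duels.} Condition on the history before duel $e$, and put $\bar\ell_e(j)=\PP[\tau_e'\le\tau_e\mid i'=j]$. This is the conditional mean of the estimate $\hat\ell_e(j)=\ell_e\ind\{i'=j\}/p_e(j)$. The two incumbents are drawn from the same distribution and the coin is fair, so $(\tau_e,\tau_e')$ is exchangeable. Therefore,
\begin{equation}\label{eq:half}
\langle p_e,\bar\ell_e\rangle=\PP[\tau_e'\le\tau_e]\ge\tfrac12.
\end{equation}

Call a duel \emph{long} if it lasts $b$ rounds or contains the last round of a calm block. There are at most $B/b+n\le3n$ long duels. Being long is determined by the first tenure, so it is independent of $i'$. If the duel is not long and $\tau'_e\le\tau_e$, then the second tenure raised an alarm inside the calm block in which it started. Lemma \ref{lem:tenure}(a), applied given the coins, yields
\begin{equation}\label{eq:star}
\bar\ell_e(i^*)\le\tfrac18+\PP[\text{duel $e$ is long}].
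\end{equation}
Apply Lemma \ref{lem:hedge} with $\eta=1/(4n)$ and take expectations. The event $\{e\le N\}$ is determined before duel $e$, so (\ref{eq:half}) and (\ref{eq:star}) give
\begin{equation}
\tfrac38\E N-3n\le4n\ln n+\tfrac18\E N.
\end{equation}
Hence $\E N\le16n\ln n+12n\le28nG$.

\emph{The list.} The position of $i^*$ is initially at most $n$. It becomes $1$ when $i^*$ wins the first tenure of a duel, and it grows by at most one in any other duel. With $\omega_e$ denoting the winner of the first tenure, this implies $\sum_{e:\omega_e=i^*}\mathrm{pos}_e(i^*)\le n+N$. Since $\sum_{j\le n}1/j\le\min\{G,n\}$, we have $q_e(i^*)\ge T^{-2}$ and
\begin{equation}\label{eq:list}
\sum_{e=1}^N\frac{\ind\{\omega_e=i^*\}}{q_e(i^*)}\le G(n+N).
\end{equation}

\emph{The regret.} By symmetry, the second tenure has no more expected regret than the first. The same holds for the rounds that copy the first tenure's proposal, because the coin is independent of that proposal. Thus, a duel costs at most three times the bound (\ref{eq:tenure}) for its first tenure. We have $\sqrt{\nu_e\tau_e}\le\nu_e\sqrt b$ and $\sum_e\nu_e\le n+N$. Together with (\ref{eq:list}), the total expected regret is at most
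\begin{equation}
O(G^4)\sqrt{Cb}\;\E[n+N]=O(G^5)\,n\sqrt{Cb}=O(G^5)\sqrt{nCB}.\qedhere
\end{equation}
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{app:thm1}

\begin{proof}
If $AW>T$, then $\mathcal R_T\le T\le\sqrt{AWT}$. Assume $AW\le T$ and fix an optimal path. For an interval $J$, let $\Gamma(J)$ be the sum of $\gamma_t$ over the $t$ with $t-1,t\in J$. For any $w>0$, scan $J$ from left to right and start a new piece whenever the price of the current piece would reach $w$. Each cut accounts for a price of at least $w$, on disjoint sets of steps. Therefore,
\begin{equation}\label{eq:cut}
J\text{ splits into at most }1+\Gamma(J)/w\text{ intervals, each of price less than }w.
\end{equation}

\emph{Claim.} Let $v$ have height $j$. If $u_t$ lies below $v$ for all $t\in J$ and $\Gamma(J)<W(v)$, then $J$ is $C_jW(v)$-calm for $\B_v$.

We use induction on the height. Let $v$ be a leaf and $K=W(v)$. Since $\Gamma(J)<K$, a single policy $(\I(v),h)$ is optimal throughout $J$. Apply Lemma \ref{lem:hedge} at each partial state $\psi$ with the comparator $h(\psi)$, and sum over $\psi$. On at most $b$ rounds, the expected regret is at most
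\begin{equation}
\frac{K\ln A}{\eta}+\frac{\eta Ab}{2}=\sqrt{2AKb\ln A}\le\sqrt{C_0Kb}.
\end{equation}

Now let $j\ge1$. A move between two children of $v$ has price $W(v)$, so the path stays below one child $u$ during $J$. Let $2^{g-1}<W(u)\le2^g$. The group of $u$ has at most $2W(v)/2^g\le n_g$ members, so the padding is well defined. By (\ref{eq:cut}), $J$ splits into at most $2W(v)/W(u)\le n_g$ intervals of price less than $W(u)$. By induction, each is $C_{j-1}2^g$-calm for $\B_u$.

Since $n_g2^g\le6W(v)$, Lemma \ref{lem:combine} shows that $J$ is $6\kappa_1C_{j-1}W(v)$-calm for the learner of this group. A second application, to the at most $G$ groups, multiplies the constant by at most $\kappa_1G$. The result is $C_jW(v)$, which proves the claim.

By (\ref{eq:cut}) and the claim, $\{1,\dots,T\}$ splits into $P\le1+\Gamma_T/W$ intervals that are $C$-calm for $\B_{\rm root}$, where $C=C_HW$. Call the tenures from one reset of $b$ to the next an \emph{episode}. An episode has at most $G$ tenures. By Lemma \ref{lem:tenure}(a), it raises an alarm inside the calm interval where it starts with conditional probability at most $1/8$. Hence, the expected number of episodes starting in any one calm interval is at most $8/7$, and the total number $N$ of episodes satisfies $\E N\le2P$.

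In an episode of length $s$, the values of $b$ are distinct powers of two not exceeding $s$, so their square roots sum to at most $4\sqrt s$. Over all tenures, $\sum\tau=T$ and $\sum\nu\le GN+P$. Apply Lemma \ref{lem:tenure}(b) with $q(i^*)=1$, followed by the Cauchy--Schwarz and Jensen inequalities:
\begin{equation}
\frac{\mathcal R_T}{m+1}\le O(G^3)\sqrt C\;\E\Big[\sqrt{(GN+P)T}+8\sqrt{NT}\Big]=O(G^{7/2})\sqrt{CPT}.
\end{equation}
Finally, $CP\le40AG\kappa^H(W+\Gamma_T)$ and $\kappa=O(G^{21})$, which gives the theorem.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}\label{app:thm2}

\begin{proof}
We build instances in which it is best to buy exactly $k$ features, and we hide a small bonus in one set of that size. We then use the change-of-measure argument of \cite{ACFS}.

\emph{Instances.} Let $A'=\lfloor A/2\rfloor\ge2$. Actions are pairs $(z,a)\in\{\pm1\}\times\{1,\dots,A'\}$, with one action duplicated if $A$ is odd. The state of feature $i$ is $(e_i,x_i)\in\{-1,0,1\}\times\{\pm1\}$, where $e_i=\zeta s_i$. Here $\zeta$ and the $x_i$ are uniform signs, the $s_i$ are uniform on $\{0,1\}$, and all are independent and drawn afresh in each round. Let $\Delta=2^{-k}/16$. Every feature costs $3\Delta$.

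For a parameter $(Q,a^*,\sigma)\in\mathcal Q\times\{1,\dots,A'\}\times\{\pm1\}$, the reward of $(z,a)$ is Bernoulli with mean
\begin{equation}\label{eq:instance}
\frac12+\frac z4\,\mathrm{sgn}\Big(\sum_{i=1}^De_i\Big)+\varepsilon\sigma\ind\{a=a^*\}\chi_Q(x),\qquad\chi_Q(x)=\prod_{i\in Q}x_i,
\end{equation}
where $\mathrm{sgn}(0)=0$. We use $S$ segments of length $\tau=\lfloor T/S\rfloor$, with independent uniform parameters, and keep the last parameter in any remaining rounds. Put $\varepsilon=\frac1{32}\sqrt{nA'/\tau}$. The assumption on $T$ gives $n\varepsilon\le\Delta\le1/32$.

\emph{The optimal set.} If some observed $e_i$ is nonzero, it equals the sign in (\ref{eq:instance}). Otherwise, that sign has conditional mean zero. Without the last term of (\ref{eq:instance}), the best gain with $j$ features is therefore
\begin{equation}
f(j)=\tfrac12+\tfrac14(1-2^{-j})-3\Delta j.
\end{equation}
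The increment $f(j)-f(j-1)$ is at least $\Delta$ for $j\le k$ and at most $-\Delta$ for $j>k$. The last term of (\ref{eq:instance}) has mean zero unless $Q\subseteq\I$. If $Q\subseteq\I$, its largest mean is $\varepsilon/2$, obtained by choosing $a=a^*$ exactly when $\sigma\chi_Q(x)=1$. Thus, $Q$ is the unique optimal set and $\rho^*=f(k)+\varepsilon/2$.

\emph{One segment.} The earlier history is independent of the current parameter, so we treat it as internal randomness of the agent. Let $N^+$ count the rounds of the segment with $|\I_t|>k$, and let
\begin{equation}
Y=\sum_t\ind\{Q\subseteq\I_t,\ a_t=a^*\}\chi_Q(x_t).
\end{equation}
The regret in the segment is at least $\Delta\E N^++\varepsilon(\tau/2-\E[\sigma Y])$.

Modify the agent so that it buys nothing from the moment at which $N^+$ would exceed $\tau/n$. Let $Y'$ be the corresponding sum for the modified agent. Then $|Y-Y'|\le\tau\ind\{N^+>\tau/n\}\le nN^+$. Since $n\varepsilon\le\Delta$, the regret of the original agent is at least
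\begin{equation}\label{eq:segment}
\varepsilon\big(\tau/2-\E[\sigma Y']\big).
\end{equation}

Let $P_{Q,a^*,\sigma}$ be the law of the modified agent's transcript, and let $P_0$ be that law when $\varepsilon=0$. Given what the agent sees, the two reward distributions differ only if $Q\subseteq\I_t$ and $a_t=a^*$. In that case, their means differ by $\varepsilon$ and lie in $[7/32,25/32]$. For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. The chain rule gives
\begin{equation}
\mathrm{KL}(P_0\|P_{Q,a^*,\sigma})\le10\varepsilon^2\,\E_0\big|\{t:Q\subseteq\I_t,\ a_t=a^*\}\big|.
\end{equation}
A set of at most $k$ features contains at most one member of $\mathcal Q$, and the modified agent buys a larger set at most $\tau/n$ times. Hence, the counts on the right sum to at most $2\tau$ over all pairs $(Q,a^*)$. By the inequalities of Pinsker and Jensen, the average total variation distance from $P_0$ is at most
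\begin{equation}
\sqrt{10\varepsilon^2\tau/(nA')}=\sqrt{10}/32<1/8.
\end{equation}
The average of $\E_0[\sigma Y']$ over $\sigma$ is zero, and $|Y'|\le\tau$. Therefore, the average of $\E[\sigma Y']$ is at most $\tau/4$, and the average of (\ref{eq:segment}) is at least $\varepsilon\tau/4=\sqrt{nA'\tau}/128$.

Sum over the $S$ segments, and use $\tau\ge T/(2S)$ and $A'\ge A/3$. The average regret is at least $\sqrt{AnST}/(128\sqrt6)\ge\sqrt{AnST}/320$, so some sequence of parameters attains the bound.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:profile}}\label{app:thm3}

\begin{proof}
In the positional hierarchy, a node at height $j$ has weight at most $X^k(D+1)^j$. For $j\ge1$, a step whose lowest common ancestor has height $j$ changes the $j$-th letter, so there are at most $\Lambda_j$ such steps. At most $\Lambda_0$ steps change only the action rule. Hence,
\begin{equation}
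W+\Gamma_T\le X^k\sum_{j=0}^k(\Lambda_j+1)(D+1)^j,
\end{equation}
and Theorem \ref{thm:main} with $H=m=k$ gives the upper bound.

For the lower bound, choose $j$ to maximize $(\Lambda_j+1)D^j$. Fix $k-j$ features, and let $\mathcal Q$ consist of all sets of size $k$ that contain them. Then $n=\binom{D-k+j}{j}$ satisfies $(D/k)^j\le n\le D^k$. Apply Theorem \ref{thm:lower} with $S=\Lambda_j+1$, and write the fixed features in positions $j+1,\dots,k$. The policy and the first $j$ letters change at most $\Lambda_j$ times, and the other letters never change. The instance therefore has the required profile. Its regret is at least
\begin{equation}
\frac{1}{320\sqrt{(k+1)k^k}}\sqrt{AT\sum_{i=0}^k(\Lambda_i+1)D^i}.\qedhere
\end{equation}
\end{proof}

\end{document}
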